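\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[On damping a neutral-type control system on a temporal star graph]
{On damping a neutral-type control system on a temporal star graph with
time-proportional delay: a short proof by exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the optimal damping of the generalized pantograph equation on a
temporal star graph. Let $q>1$ be the contraction parameter, and let $a_j$ be
the coefficient of the delayed derivative on the $j$th edge. The first edge is
the incoming one, and the edge lengths satisfy $T_j>(q-1)T_1$ for
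$j=2,\dots,m$. A.~P.~Lednov proved that the boundary value problem for the
optimal trajectory has a unique generalized solution, with an a priori
estimate, if $|a_1|\ne q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$. We give a short
direct proof. In a suitable exponentially weighted norm, one of the two leading
terms of the equation outweighs all the others, so coercivity of the energy
follows from the triangle inequality. Neither compactness nor the method of
steps is needed. For $|a_1|<q^{-1/2}$ the proof also removes the condition on
$a_2,\dots,a_m$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Differential equations on graphs usually describe spatial networks, whose edges
are coupled by continuity and Kirchhoff conditions \cite{BK}. For equations
with delay, S.~A.~Buterin \cite{B1} introduced a further coupling, called global
delay, in which each edge inherits its history from the edge that precedes it.

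This made it possible to study on graphs the damping problem of
N.~N.~Krasovskii \cite{Kr}, which asks for the least expensive control that
brings a system with aftereffect to rest. On an interval, neutral equations with
constant delay were treated by A.~L.~Skubachevskii \cite{Sk}. The theory for
trees was developed in \cite{B2,B3}. There the variable along the edges is time,
and the branches represent alternative futures of the system.

For a delay proportional to time, L.~E.~Rossovskii \cite{Ro} considered the
generalized pantograph equation with real coefficients and $q>1$. Its damping
on an interval amounts to the problem
\begin{equation}\label{interval}
\begin{gathered}
\int_0^T\bigl(y'(t)+ay'(t/q)+by(t)+cy(t/q)\bigr)^2dt\to\min,\\
y(0)=y_0,\qquad y=0\ \text{ on }[T/q,T].
\end{gathered}
\end{equation}
He showed that \eqref{interval} is uniquely solvable in $W_2^1[0,T]$ when
$|a|\ne q^{-1/2}$. A.~P.~Lednov carried this problem over to graphs, first for
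retarded equations \cite{L1,L2} and then for neutral equations on a star
\cite{L}. In the latter setting the $j$th edge has its own coefficients
$a_j,b_j,c_j$, and the optimal trajectory is characterized by a boundary value
problem $\mathcal B$. We recall the setting in Section~\ref{s2} and the problem
$\mathcal B$ in Section~\ref{s3}. The main result of \cite{L} is as follows.

\begin{theorem}[{\cite[Theorem 4.1]{L}}]\label{ThL}
In the setting of Section~\ref{s2}, let $|a_1|\ne q^{-1/2}$ and
$|a_2|+\dots+|a_m|>0$. Then $\mathcal B$ has exactly one generalized solution
$y$, and $\|y\|_{W_2^1(\Gamma_m)}\le C|y_0|$ with $C$ independent of $y_0$.
\end{theorem}

The difficulty lies in the coercivity of the energy functional. The only
earlier proof known to us, \cite[Lemmas 4.1--4.3]{L}, has three stages. The
principal part is estimated by contradiction, using a recursion over
subintervals. The lower-order terms are then handled by a second contradiction
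argument, based on the compact embedding of $W_2^1$ into $L_2$. Finally, the
limit function so obtained is shown to vanish by the method of steps.

We replace all three stages by one estimate in the norm
$\|e^{\lambda t}v\|_{L_2}$. When $|\lambda|$ is large, the terms without
derivatives are negligible in this norm. The weight also changes the relative
size of $y'(t)$ and $a\,y'(t/q)$ everywhere except at $t=0$, the fixed point of
the contraction, where the comparison is decided by $\sqrt q\,|a_1|$. We choose
the sign of $\lambda$ so that the term which is larger at $t=0$ is larger
throughout.

Exponential weights are a classical device, going back to D.~Morgenstern
\cite{Mo} and A.~Bielecki \cite{Bi}. Their $L_2$ version, including inequality
\eqref{poincare} below for both signs of $\lambda$, is used for delay and
neutral equations in \cite{KPSTW}. Absorbing lower-order terms by means of a
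large parameter is also familiar from Carleman estimates. Our contribution is
the observation that this device yields the whole coercivity estimate behind
Theorem~\ref{ThL}, on both sides of the threshold $|a_1|=q^{-1/2}$. The weak
formulation and the concluding use of the Riesz theorem are standard and follow
\cite{B2,L}.

Section~\ref{s2} fixes the notation. Section~\ref{s3} proves the equivalence of
the variational and boundary value problems, so that no result of the cited
papers has to be assumed. Section~\ref{s4} contains the weighted estimate and
Theorem~\ref{main}, which includes Theorem~\ref{ThL}.

\section{Statement of the variational problem on a star graph}\label{s2}

The star $\Gamma_m$, $m\ge2$, has an edge $e_1$ entering the internal vertex and
edges $e_2,\dots,e_m$ leaving it. We identify $e_j$ with $[0,T_j]$ and work with
tuples $y=[y_1,\dots,y_m]$ in the real Hilbert space
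$W_2^1(\Gamma_m)=\bigoplus_{j=1}^mW_2^1[0,T_j]$. As in \cite{L}, the standing
assumptions are
\[
q>1,\qquad T_1>0,\qquad T_j>(q-1)T_1\ \ (j\ge2),\qquad
\alpha_j>0,\qquad a_j,b_j,c_j,y_0\in\mathbb R.
\]
Put
\[
h_1(t)=\frac tq,\quad l_1=T_1;\qquad
h_j(t)=\frac{T_1+t}{q}-T_1,\quad l_j=h_j(T_j)>0\quad(j\ge2).
\]
The control that produces a trajectory $y$ on the edge $e_j$ is
\begin{equation}\label{ell}
\ell_jy(t)=y_j'(t)+a_jy_j'(h_j(t))+b_jy_j(t)+c_jy_j(h_j(t)),\qquad 0<t<T_j.
\end{equation}
At negative arguments, $y_j$ and $y_j'$ are always read from the incoming edge
by the rule
\begin{equation}\label{history}
y_j(t)=y_1(T_1+t),\qquad (q^{-1}-1)T_1<t<0,\quad j\ge2.
\end{equation}
Since the $h_j$ are nonconstant affine maps, each $\ell_j$ is a bounded operator
from $W_2^1(\Gamma_m)$ to $L_2(0,T_j)$.

Call $y\in W_2^1(\Gamma_m)$ \emph{admissible} if
\begin{equation}\label{adm}
y_1(0)=y_0;\qquad y_j(0)=y_1(T_1),\quad y_j=0\ \text{ on }[l_j,T_j]\quad(j\ge2).
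\end{equation}
The variational problem is
\begin{equation}\label{var}
\mathcal J(y)=\sum_{j=1}^m\alpha_j\int_0^{T_j}(\ell_jy(t))^2\,dt\to\min
\quad\text{over all admissible }y.
\end{equation}

\section{Reduction to a boundary value problem}\label{s3}

Conditions \eqref{adm} with $y_0=0$ define a closed subspace $\mathcal W$ of
$W_2^1(\Gamma_m)$. We have $\mathcal J(y)=B(y,y)$ for the bounded symmetric
bilinear form
\[
B(y,w)=\sum_{j=1}^m\alpha_j\int_0^{T_j}\ell_jy(t)\,\ell_jw(t)\,dt.
\]

\begin{lemma}\label{L31}
An admissible $y$ solves \eqref{var} if and only if
\begin{equation}\label{weak}
B(y,w)=0\qquad\text{for all }w\in\mathcal W.
\end{equation}
\end{lemma}

\begin{proof}
The admissible functions form the set $y+\mathcal W$. For $w\in\mathcal W$, the
difference $\mathcal J(y+sw)-\mathcal J(y)=2sB(y,w)+s^2\mathcal J(w)$ is
nonnegative for all real $s$ exactly when $B(y,w)=0$.
\end{proof}

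To write down $\mathcal B$, let $\theta_{1,j}=a_j$ and $\theta_{0,j}=c_j$, and
for $\nu=0,1$ set
\begin{align*}
\widetilde\ell_{\nu,1}y(s)&=
\begin{cases}
q\alpha_1\theta_{\nu,1}\,\ell_1y(qs),&0<s<T_1/q,\\[1mm]
q\sum_{k=2}^m\alpha_k\theta_{\nu,k}\,\ell_ky(qs-T_1),&T_1/q<s<T_1,
\end{cases}\\
\widetilde\ell_{\nu,j}y(s)&=q\alpha_j\theta_{\nu,j}\,\ell_jy\bigl(qs+(q-1)T_1\bigr),
\qquad 0<s<l_j,\quad j\ge2.
\end{align*}
The functions
\[
P_j=\alpha_j\ell_jy+\widetilde\ell_{1,j}y,\qquad
Q_j=\alpha_jb_j\ell_jy+\widetilde\ell_{0,j}y
\]
belong to $L_2(0,l_j)$. In \cite{L}, $P_j$ is denoted by $\widehat\ell_jy$.

\begin{definition}[\cite{L}]
A \emph{generalized solution of $\mathcal B$} is an admissible function $y$ for
which $P_j\in W_2^1[0,l_j]$ for all $j$, the equations
\begin{equation}\label{eqs}
-P_j'+Q_j=0\quad\text{on }(0,l_j),\qquad j=1,\dots,m,
\end{equation}
hold, and so does the Kirchhoff-type condition
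\begin{equation}\label{kirch}
P_1(T_1)=\sum_{j=2}^mP_j(0).
\end{equation}
\end{definition}

\begin{lemma}\label{L32}
An admissible $y$ is a generalized solution of $\mathcal B$ if and only if it
satisfies \eqref{weak}.
\end{lemma}

\begin{proof}
Let $w\in\mathcal W$. Expand $\ell_jw$ in $B(y,w)$ by \eqref{ell}, and change
the variable in the terms containing $w_j(h_j(t))$ or $w_j'(h_j(t))$. Where
$h_j(t)>0$, put $s=h_j(t)$. Where $h_j(t)<0$, that is, for $j\ge2$ and
$t<(q-1)T_1$, use \eqref{history} and put $s=(T_1+t)/q\in(T_1/q,T_1)$. Since
$w_j$ vanishes beyond $l_j$, we get
\begin{equation}\label{BPQ}
B(y,w)=\sum_{j=1}^m\int_0^{l_j}(P_jw_j'+Q_jw_j)\,ds.
\end{equation}
If \eqref{weak} holds, take $w$ with a single nonzero component
$w_j\in C_0^\infty(0,l_j)$. Then \eqref{BPQ} says that $Q_j$ is the weak
derivative of $P_j$, so $P_j\in W_2^1[0,l_j]$ and \eqref{eqs} holds.

We may therefore assume these two properties in proving either implication.
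The integrands in \eqref{BPQ} are then $(P_jw_j)'$, and
\[
B(y,w)=w_1(T_1)\Bigl(P_1(T_1)-\sum_{j=2}^mP_j(0)\Bigr).
\]
As all $l_j>0$, there is a piecewise linear $w\in\mathcal W$ with $w_1(T_1)=1$.
Hence \eqref{weak} is equivalent to \eqref{kirch}.
\end{proof}

The two lemmas recover \cite[Theorem 3.1]{L}.

\begin{theorem}\label{equiv}
The solutions of \eqref{var} are precisely the generalized solutions of
$\mathcal B$.
\end{theorem}

\section{Unique solvability}\label{s4}

We begin with the weighted estimate, which concerns a single interval.

\begin{lemma}\label{key}
Let $q>1$, $0<\tau<S$, and
\[
Lz(t)=z'(t)+a(t)z'(t/q)+b(t)z(t)+c(t)z(t/q),\qquad 0<t<S,
\]
where $a,b,c$ are bounded measurable real functions and $a$ equals a constant
$a_*$ on $(0,\tau)$. Suppose that either
\begin{enumerate}
\item[(i)] $|a_*|<q^{-1/2}$, or
\item[(ii)] $|a_*|>q^{-1/2}$ and $|a|\ge d$ on $(0,S)$ for some constant $d>0$.
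\end{enumerate}
Then there is $C$ such that $\|z\|_{W_2^1[0,S]}\le C\|Lz\|_{L_2(0,S)}$ for all
$z\in W_2^1[0,S]$ that vanish at $0$ and on $[S/q,S]$.
\end{lemma}

\begin{proof}
For real $\lambda\ne0$ write $\|v\|_\lambda=\|e^{\lambda t}v\|_{L_2(0,S)}$. If
$v\in W_2^1[0,S]$ vanishes at both endpoints, integration by parts gives
$\lambda\|v\|_\lambda^2=-\int_0^Se^{2\lambda t}vv'\,dt$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{poincare}
\|v\|_\lambda\le|\lambda|^{-1}\|v'\|_\lambda.
\end{equation}
Put $g(t)=z'(t/q)$, and let $K$ be a bound for $|b|$ and $|c|$. Both $z(t)$ and
$z(t/q)$ vanish at $t=0$ and $t=S$, and their derivatives are $z'$ and $g/q$.
So \eqref{poincare} and the triangle inequality yield
\begin{equation}\label{triangle}
\|Lz\|_\lambda\ge\bigl|\,\|z'\|_\lambda-\|ag\|_\lambda\bigr|
-\frac K{|\lambda|}\bigl(\|z'\|_\lambda+\|g\|_\lambda\bigr).
\end{equation}
Since $z'=0$ on $(S/q,S)$, a change of variable gives
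$\|z'\|_\lambda^2=q^{-1}\int_0^Se^{2\lambda t/q}g(t)^2\,dt$, that is,
\begin{equation}\label{p}
\|z'\|_\lambda=\|p_\lambda g\|_\lambda,\qquad
p_\lambda(t)=q^{-1/2}e^{-\lambda(1-1/q)t}.
\end{equation}
It remains to compare $p_\lambda$ with $|a|$ pointwise.

In case (i), fix $\rho$ with $\sqrt q\,|a_*|<\rho<1$ and let
$\lambda\to-\infty$. Then $p_\lambda\ge q^{-1/2}$ everywhere, and
$p_\lambda\to\infty$ uniformly on $[\tau,S]$. So eventually
$|a|\le\rho p_\lambda$ on all of $(0,S)$. By \eqref{p}, we have
$\|ag\|_\lambda\le\rho\|z'\|_\lambda$ and
$\|g\|_\lambda\le\sqrt q\,\|z'\|_\lambda$, and \eqref{triangle} gives
\[
\|Lz\|_\lambda\ge\Bigl(1-\rho-\frac{K(1+\sqrt q)}{|\lambda|}\Bigr)\|z'\|_\lambda.
\]

In case (ii), put $\rho=(\sqrt q\,|a_*|)^{-1}<1$ and let $\lambda\to+\infty$.
Then $p_\lambda\le q^{-1/2}=\rho|a_*|$ everywhere, and $p_\lambda\to0$ uniformly
on $[\tau,S]$. So eventually $p_\lambda\le\rho|a|$ on all of $(0,S)$. Now
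$\|z'\|_\lambda\le\rho\|ag\|_\lambda$ by \eqref{p}, while
$\|g\|_\lambda\le d^{-1}\|ag\|_\lambda$, and \eqref{triangle} gives
\[
\|Lz\|_\lambda\ge\Bigl(1-\rho-\frac{K(1+d^{-1})}{\lambda}\Bigr)\|ag\|_\lambda.
\]

In both cases $\|Lz\|_\lambda\ge\frac12(1-\rho)\|z'\|_\lambda$ for some
$\lambda$ independent of $z$. Together with \eqref{poincare}, this proves the
lemma, since for fixed $\lambda$ the norm $\|\cdot\|_\lambda$ is equivalent to
that of $L_2(0,S)$.
\end{proof}

On the graph we assume that
\begin{equation}\label{H}
|a_1|<q^{-1/2},\qquad\text{or}\qquad
|a_1|>q^{-1/2}\ \text{ and }\ |a_2|+\dots+|a_m|>0.
\end{equation}
The hypotheses of Theorem~\ref{ThL} imply \eqref{H}.

\begin{lemma}\label{coercive}
If \eqref{H} holds, there is $C$ such that
$\|w\|^2_{W_2^1(\Gamma_m)}\le C\mathcal J(w)$ for all $w\in\mathcal W$.
\end{lemma}

\begin{proof}
For $j\ge2$, join $e_1$ and $e_j$ into one interval of length $S_j=T_1+T_j$ by
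setting
\[
z_j(t)=w_1(t)\quad(0\le t\le T_1),\qquad z_j(T_1+t)=w_j(t)\quad(0\le t\le T_j).
\]
Then $z_j\in W_2^1[0,S_j]$ vanishes at $0$ and on $[T_1+l_j,S_j]=[S_j/q,S_j]$.
We apply Lemma~\ref{key} to $z_j$ with $\tau=T_1$, giving $L$ the coefficients
$a_j,b_j,c_j$ on $[T_1,S_j)$. Because $(T_1+t)/q=T_1+h_j(t)$, we have
$Lz_j(T_1+t)=\ell_jw(t)$ for $0<t<T_j$. The coefficients on $(0,T_1)$ are still
ours to choose.

First choose them to be $a_1,b_1,c_1$, so that $Lz_j=\ell_1w$ on $(0,T_1)$. By
\eqref{H}, condition (i) or (ii) holds for at least one index $j=k$. Hence
\[
\|w_1\|^2_{W_2^1[0,T_1]}\le
C_1\bigl(\|\ell_1w\|^2_{L_2(0,T_1)}+\|\ell_kw\|^2_{L_2(0,T_k)}\bigr).
\]
Next choose them to be zero, so that $Lz_j=w_1'$ on $(0,T_1)$. Now (i) holds for
every $j\ge2$, and
\[
\|w_j\|^2_{W_2^1[0,T_j]}\le
C_j\bigl(\|w_1'\|^2_{L_2(0,T_1)}+\|\ell_jw\|^2_{L_2(0,T_j)}\bigr).
\]
Since all $\alpha_j>0$, these inequalities prove the lemma.
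\end{proof}

We can now prove Theorem~\ref{ThL} under the slightly weaker assumption
\eqref{H}.

\begin{theorem}\label{main}
In the setting of Section~\ref{s2}, assume \eqref{H}. Then for every
$y_0\in\mathbb R$ the problem $\mathcal B$ has exactly one generalized solution
$y\in W_2^1(\Gamma_m)$, which is also the only solution of \eqref{var}. It
satisfies
\[
\|y\|_{W_2^1(\Gamma_m)}\le C|y_0|
\]
with $C$ independent of $y_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{coercive}, the bounded form $B$ is an equivalent inner product on
$\mathcal W$. Let $\Phi=[1-t/T_1,0,\dots,0]$. The Riesz theorem provides
$x\in\mathcal W$ with $B(x,w)=-B(\Phi,w)$ for all $w\in\mathcal W$. The function
$y=y_0(\Phi+x)$ is admissible and satisfies \eqref{weak}, so it is a generalized
solution by Lemma~\ref{L32}. The estimate holds with
$C=\|\Phi+x\|_{W_2^1(\Gamma_m)}$.

The difference $w$ of two generalized solutions lies in $\mathcal W$, and
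$B(w,w)=0$ by Lemma~\ref{L32}. Thus $w=0$ by Lemma~\ref{coercive}. The claim
about \eqref{var} follows from Theorem~\ref{equiv}.
\end{proof}

\begin{remark}
Condition \eqref{H} covers the retarded case $a_1=\dots=a_m=0$, which is not
included in Theorem~\ref{ThL} and was treated separately in \cite{L1}.
\end{remark}

\begin{remark}
For $|a_1|>q^{-1/2}$, the condition on $a_2,\dots,a_m$ cannot simply be dropped.
Let all the coefficients in \eqref{ell} other than $a_1$ be zero. Take a nonzero
$\varphi\in C_0^\infty(T_1/q,T_1)$, extended by zero, and put
\[
w_1(t)=\sum_{n\ge0}(-qa_1)^{-n}\varphi(q^nt).
\]
The derivative of the $n$th term has $L_2$ norm
$(\sqrt q\,|a_1|)^{-n}\|\varphi'\|_{L_2}$, so the series converges in
$W_2^1[0,T_1]$ and $w=[w_1,0,\dots,0]$ is a nonzero element of $\mathcal W$. On
$(0,T_1)$ we have $w_1(t)+qa_1w_1(t/q)=qa_1\varphi(t/q)=0$, and differentiation
gives $\ell_1w=0$. Also $\ell_jw=0$ for $j\ge2$. Hence $\mathcal B$ with $y_0=0$
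has a nonzero generalized solution.
\end{remark}

\end{document}
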